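# Convex Scale-Invariant Divergences Are Density-Power Divergences in Dimension Two and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing characterizations of scale-invariant divergences start from a prescribed formula, in which the observations are weighted by a function of the value of the model density. We show that this locality can be derived from convexity. Consider a Bregman divergence between positive density functions on $\mathbb R^d$, $d\ge2$, whose loss may depend on the whole model in an arbitrary way. Suppose that it is invariant, up to a factor, under changes of amplitude and affine changes of coordinates, and that it is convex in the model. We prove that, if it separates densities, it is a multiple of a density-power divergence with $0\le\gamma\le1$, apart from a total-mass term at $\gamma=0$. It follows that the logarithmic score is the only exp-concave proper scoring rule with an affine-invariant divergence. The main theorem is false in dimension one.

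**Keywords:** divergence; scale invariance; Bregman score; convex loss; locality; density-power divergence

## 1. Introduction

Statistical models are often fitted, and forecasts are often compared, by means of a divergence. Two properties are commonly required of it. It should be estimable by a sample mean, and its verdicts should not depend on the system of measurement. A basic problem is to determine which divergences have both properties.

Kanamori [1] and Kanamori and Fujisawa [2] studied this problem for scores of the form $\psi(\int fU(g),\int V(g))$, where $U$ and $V$ are functions of one real variable. They arrived at the Hölder divergences. In particular, a scale-invariant *separable* Bregman divergence is a density-power divergence [3]; see Corollary 5 of [1]. Kobayashi [4] obtained related characterizations for other families built from integrals of powers.

All these results assume that an observation $x$ enters the score only through the number $g(x)$. As noted in [5], they therefore do not cover all proper scoring rules. The continuous ranked probability score, the energy score, other kernel scores and score matching [6,7] are excluded before invariance is considered. Locality is also an axiom in Csiszár's derivation of power-type divergences [8] and in Bernardo's characterization of the logarithmic score [9]. The characterizations of the Kullback-Leibler (KL) divergence in [10,11] avoid it, but they use data-processing or sufficiency conditions, which involve far more transformations than affine ones.

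In this paper, we make no assumption on the form of the loss. We require instead that the divergence be convex in the model, as the KL divergence and all kernel divergences are. In dimension one, many nonlocal divergences are both convex and scale-invariant. We prove that in every higher dimension only the density-power divergences with $0\le\gamma\le1$ and divergences between total masses remain. Thus the separability assumed in Corollary 5 of [1] becomes a conclusion. To our knowledge, this is the first characterization of the density-power family by invariance that assumes neither locality nor a formula for the score.

Section 2 gives the definitions. Section 3 states the main theorem and two consequences, and shows that the hypotheses are needed. Section 4 reduces the theorem to six lemmas, and Section 5 concludes. The remaining proofs are in the appendix.

We use the following notation. The integral of $f$ over $\mathbb R^d$ is $\langle f\rangle$, and points are written $x=(x',x_d)$ with $x'\in\mathbb R^{d-1}$. For an invertible affine map $A$, $\det A$ is the determinant of its linear part. For a bilinear form $Q$, we write $Q(h)=Q(h,h)$. The letters $C,c$ denote positive constants that do not depend on the small parameters of an estimate.

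## 2. Preliminaries

### 2.1. Divergences and Scores

Fix any $n>2d$ and put $\omega(x)=(1+|x|^2)^{-n/2}$. This weight satisfies

$$(1+|t|)^{-n}\,\omega(x)\le\omega(x+t)\le(1+|t|)^n\,\omega(x).\tag{1}$$

Let $\mathcal V$ be the space of smooth functions $h$ such that $h$ and each of its derivatives are bounded in absolute value by a multiple of $\omega$. Our densities form the cone

$$\mathcal F=\{f\in\mathcal V:\ \inf f/\omega>0\}.$$

They need not be normalized. The cone $\mathcal F$ spans $\mathcal V$ and is preserved by affine changes of coordinates. It is dense among the non-negative functions in $L^p$ for $1\le p<\infty$. Our results apply to a divergence on a larger class by restriction to $\mathcal F$.

**Definition 1** (Bregman divergence). *Let $G:\mathcal F\to\mathbb R$ be convex. Suppose that for each $g\in\mathcal F$ there is a continuous function $G_g^*$ with $\langle|G_g^*|\omega\rangle<\infty$ and*

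$$\frac{d}{d\varepsilon}G(g+\varepsilon h)\Big|_{\varepsilon=0}=\langle G_g^*h\rangle,\qquad h\in\mathcal V.$$

*The Bregman divergence with potential $G$ is $D(f,g)=G(f)-G(g)-\langle G_g^*(f-g)\rangle$. It is strict if $D(f,g)>0$ for $f\ne g$.*

The score $D(f,g)-G(f)$ depends on $f$ only through $\langle fG_g^*\rangle$, which is estimated by a sample mean. Up to differentiability, every proper scoring rule arises from a convex potential in this way [6]. The value $G_g^*(x)$ may depend on derivatives of $g$ and on its values at all other points.

For $s,t>0$, define

$$J_\gamma(s,t)=\frac{s^{1+\gamma}}{\gamma(1+\gamma)}+\frac{t^{1+\gamma}}{1+\gamma}-\frac{st^\gamma}{\gamma}\quad(\gamma>0),\qquad J_0(s,t)=s\log\frac st-s+t.$$

**Example 1** (density-power divergence). This is $D^{(\gamma)}_{\rm power}(f,g)=\langle J_\gamma(f,g)\rangle$. It is the KL divergence for $\gamma=0$ and half the squared $L^2$ distance for $\gamma=1$.

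**Example 2** (mass divergence). The divergence $D^{(\gamma)}_{\rm mass}(f,g)=J_\gamma(\langle f\rangle,\langle g\rangle)$ compares total masses. It vanishes on pairs of probability densities.

### 2.2. Scale-Invariance of Divergences

We combine the changes of amplitude and linear coordinates in [1] with the changes of origin in [2].

**Definition 2** (scale-invariance). *The divergence $D$ is scale-invariant if there is a function $\kappa$ such that*

$$D(a\,f\circ A,\ a\,g\circ A)=\kappa(a,A)\,D(f,g)\tag{2}$$

*for all $f,g\in\mathcal F$, all $a>0$ and all invertible affine maps $A$.*

The Jacobian is absorbed into $a$. Examples 1 and 2 are scale-invariant, with $\kappa=a^{1+\gamma}/|\det A|$ and $\kappa=(a/|\det A|)^{1+\gamma}$, respectively.

### 2.3. Convex Divergences for Statistical Inference

**Definition 3** (convexity in the model). *The divergence $D$ is convex in the model if $g\mapsto D(f,g)$ is convex on $\mathcal F$ for every $f\in\mathcal F$.*

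Under this condition, fitting the weights of a mixture or of a linear intensity model is a convex problem. Also, an average of models never scores worse than the average of their scores. See [12] for convex Bregman divergences in finite dimension. We have

$$\partial_t^2J_\gamma(s,t)=\gamma t^{\gamma-1}+(1-\gamma)st^{\gamma-2},$$

so Examples 1 and 2 are convex in the model for $0\le\gamma\le1$, as is well known.

## 3. Characterization of Density-Power Divergences

**Assumption 1.** *The dimension satisfies $d\ge2$, and $D$ is a Bregman divergence on $\mathcal F$ that is scale-invariant and convex in the model.*

**Theorem 1.** *For $d\ge2$, the divergences satisfying Assumption 1 are exactly*

$$D=c_1D^{(\gamma)}_{\rm power}+c_2D^{(\gamma)}_{\rm mass},\qquad 0\le\gamma\le1,\quad c_1,c_2\ge0,\quad\gamma c_1c_2=0.\tag{3}$$

*In particular, every strict one coincides on probability densities with a positive multiple of a density-power divergence.*

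The first consequence concerns probabilistic forecasts. Let $\mathcal P=\{p\in\mathcal F:\langle p\rangle=1\}$. A *scoring rule* is a loss $\ell_q(x)$, $q\in\mathcal P$, that is continuous in $x$ and satisfies $\langle|\ell_q|\omega\rangle<\infty$. We use three properties.

- It is *proper* if $D_\ell(p,q)=\langle p(\ell_q-\ell_p)\rangle\ge0$ on $\mathcal P\times\mathcal P$.
- It is *affine-invariant* if $D_\ell$ satisfies (2) on $\mathcal P$ with $a=|\det A|$.
- It is *exp-concave* if, for some $\eta>0$, the map $q\mapsto e^{-\eta\ell_q(x)}$ is concave for every $x$.

Exp-concavity is the standard condition under which exponentially weighted averaging of finitely many forecasts has bounded regret [13].

**Corollary 2.** *For $d\ge2$, every proper, affine-invariant, exp-concave scoring rule has the form $\ell_q(x)=-c_1\log q(x)+b(x)$ with $c_1\ge0$.*

The second consequence concerns the construction of divergences from Hölder's inequality in [1,2]. It says that the weight $g^\gamma$ has no non-trivial concave substitute.

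**Corollary 3.** *Let $d\ge2$ and $0<\gamma\le1$. Let $U_g(x)>0$ be continuous in $x$ and concave in $g\in\mathcal F$, with $\langle U_g\omega\rangle<\infty$ and $U_{ag\circ A}=a^\gamma\lambda(A)\,U_g\circ A$ for some function $\lambda$. If*

$$\langle fU_g\rangle^{1+\gamma}\le\langle fU_f\rangle\langle gU_g\rangle^\gamma\qquad\text{for all }f,g\in\mathcal F,$$

*then $U_g=cg^\gamma$ for all $g$, or $U_g=c\langle g\rangle^\gamma$ for all $g$.*

Both corollaries are proved in Appendix E. The following examples show that the hypotheses of Theorem 1 are needed.

**Example 3** (dimension one and smaller groups). Let $0<\gamma\le1$ and $0<\beta<d\gamma/(1+\gamma)$, and put $I_\beta f=|x|^{\beta-d}*f$. Then $\langle J_\gamma(I_\beta f,I_\beta g)\rangle$ is a strict, nonlocal Bregman divergence that is convex in the model. It satisfies (2) for all similarities $A$. Hence Theorem 1 is false for $d=1$, and similarities do not suffice in any dimension. Applying the one-dimensional operator in each coordinate shows that coordinatewise changes of unit and origin do not suffice either.

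**Example 4** (no change of origin). Put $\check f(x)=f(-x)$. The divergence $D^{(\gamma)}_{\rm power}(f,g)+D^{(\gamma)}_{\rm power}(f+\check f,g+\check g)$ with $0\le\gamma\le1$ is strict, nonlocal and convex in the model. It satisfies (2) for all linear $A$.

**Example 5** (normalized densities only). On $\mathcal P$, take the potential $\int(|\hat p|^2+\varepsilon|\hat p|^4)\,d\xi$, where $\hat p$ is the characteristic function. Its divergence is strict and affine-invariant. The integrand of the divergence is $|\hat p-\hat q|^2$ plus $\varepsilon$ times a fixed polynomial in the real and imaginary parts of $\hat p,\hat q$. Since $|\hat p|,|\hat q|\le1$, it is convex in $q$ for small $\varepsilon>0$. Thus the use of unnormalized densities, as in [1], is essential.

**Example 6** (no convexity). The potential $\langle(f*f)^2\rangle=c\int|\hat f|^4d\xi$ on $\mathcal F$ gives a strict, nonlocal, scale-invariant Bregman divergence.

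## 4. Theoretical Properties of Convex Scale-Invariant Divergences

In the lemmas below, $D$ satisfies Assumption 1 and is not identically zero.

### 4.1. Regularity and the Two Exponents

**Lemma 1.** *There is $\gamma\in[0,1]$ such that $D(af,ag)=a^{1+\gamma}D(f,g)$. The potential is twice continuously differentiable on every finite-dimensional section of $\mathcal F$, and its Hessian $Q_g$ satisfies*

$$Q_{g_1}(h)\le t^{1-\gamma}Q_{g_0}(h)\qquad\text{whenever }g_0\le tg_1.\tag{4}$$

*If $\gamma<1$, then $G_g^*(x)$ is non-decreasing in $g$, and there are symmetric positive Radon measures $K_g$ with*

$$Q_g(h,k)=\iint h(x)k(y)\,K_g(dx,dy),\qquad h,k\in\mathcal V.\tag{5}$$

**Lemma 2.** *If $\gamma=1$, then $D$ has the form (3).*

**Lemma 3.** *Let $\gamma<1$. After multiplying $G$ by a positive constant and adding an affine functional, we have*

$$\begin{aligned}G_g^*&=P_g^\gamma/\gamma,& G(g)&=\frac{\langle gP_g^\gamma\rangle}{\gamma(1+\gamma)}&&(\gamma>0),\\ G_g^*&=\log P_g,& G(g)&=\langle g\log P_g-g\rangle&&(\gamma=0).\end{aligned}\tag{6}$$

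*Here $P_g(x)>0$ is continuous in $x$. As a function of $g$, it is non-decreasing, concave and homogeneous of degree one, and hence superadditive. For some $\rho\ge0$,*

$$P_{g\circ A}=|\det A|^{-\rho}P_g\circ A,\qquad Q_{g\circ A}(h\circ A)=|\det A|^{-1-\rho\gamma}Q_g(h).\tag{7}$$

We use this normalization from now on. The exponent $\rho$ measures how nonlocal the loss is. Example 1 has $P_g=g$ and $\rho=0$, and Example 2 has $P_g=\langle g\rangle$ and $\rho=1$. For $d=1$, Example 3 realizes every value in between.

**Lemma 4.** *Let $\gamma<1$. If $\rho=0$, then $D$ is a multiple of $D^{(\gamma)}_{\rm power}$. If $\rho\ge1$, then $D$ is a multiple of $D^{(\gamma)}_{\rm mass}$.*

### 4.2. Exclusion of Nonlocal Divergences

Let $h_{u,v}$ be the positive function whose square is the centered normal density with covariance $\mathrm{diag}(u^2,\dots,u^2,v^2)$. Define

$$q(u,v)=Q_\omega(h_{u,v}).$$

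This is the sensitivity of the divergence to a perturbation of width $u$ and thickness $v$. For $\gamma=0$, sums of Examples 1 and 2 have $0<\rho<1$, so the local part must first be removed.

**Lemma 5.** *Let $\gamma=0$. Then $D=c_1D^{(0)}_{\rm power}+D^\circ$ with $c_1\ge0$, where $D^\circ$ satisfies Assumption 1 with the same function $\kappa$. The Hessian of $D^\circ$ satisfies $Q^\circ_\omega(h_{r,r})\to0$ as $r\to0$.*

**Lemma 6.** *Suppose that $0<\gamma<1$, or that $\gamma=0$ and $q(r,r)\to0$ as $r\to0$. Then $\rho\notin(0,1)$.*

Lemma 6 is the main step. Concavity forces the sensitivity to a plate of thickness $v$ to be at least of order $v^\rho$. On the other hand, rotation invariance relates a wide plate to a narrow one, and an anisotropic scaling makes the narrow one wide again. Iterating these two comparisons shows that the sensitivity is $O(v^s)$ for every $s<1$.

*Proof of Theorem 1.* The divergences (3) satisfy Assumption 1 by Section 2. Conversely, let $D\not\equiv0$ satisfy it. The case $\gamma=1$ is Lemma 2, and the case $0<\gamma<1$ follows from Lemmas 6 and 4. For $\gamma=0$, use Lemma 5. If $D^\circ\not\equiv0$, Lemmas 6 and 4 apply to $D^\circ$ and give (3). □

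## 5. Conclusions

In dimension two and higher, scale-invariance and convexity in the model determine a strict Bregman divergence up to the parameter $\gamma\in[0,1]$, a constant factor and a mass term. Locality of the loss follows from these requirements. Consequently, any attempt to make a kernel score or a score-matching loss fully scale-invariant must give up convexity or strictness, unless the result is of the form (3).

Theorem 1 complements the characterization in [1], which assumes a local form but also covers non-convex and non-Bregman scores. We leave one question open. Example 5 shows that exp-concavity in Corollary 2 cannot be weakened to convexity in general, but that example has $\kappa\not\equiv1$. We have not proved or disproved that convexity suffices when $\kappa\equiv1$.

## Appendix

### A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* The convex functions $g\mapsto t^{-1}\{D(tf,g)-G(tf)\}$ converge to $-\langle fG_g^*\rangle$ as $t\to\infty$. Thus $\langle fG_g^*\rangle$ is concave in $g$ for $f\in\mathcal F$. Taking for $f$ a narrow bump plus a small multiple of $\omega$, we see that $G_g^*(x)$ is concave in $g$ for each $x$.

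Since $D\not\equiv0$, the function $\kappa$ is positive and multiplicative. It is continuous in $a$, so $\kappa(a,A)=a^{1+\gamma}\kappa(1,A)$ for some real $\gamma$. The factor $\kappa(1,A)$ equals one on commutators and on reflections, so it depends only on $|\det A|$. Apply (2) to $D(f,g_1)-D(f,g_0)$ and compare the terms linear in $f$. This gives

$$G^*_{ag_1\circ A}-G^*_{ag_0\circ A}=a^\gamma\lambda(A)\,(G^*_{g_1}-G^*_{g_0})\circ A,\qquad\lambda(A)=\kappa(1,A)|\det A|.\tag{8}$$

Let $E\subset\mathcal V$ be a finite-dimensional subspace meeting $\mathcal F$. On the open cone $E\cap\mathcal F$, the partial derivatives of $G$ are differences of concave functions, so they are locally Lipschitz. Hence $Q_g$ exists on a set $E_0$ of full measure. By (8), $E_0$ is closed under positive multiples, and $Q_{ag}=a^{\gamma-1}Q_g$.

For $k\in\mathcal F$, the function

$$g\mapsto G(g+k)-G(g)=\int_0^1\langle kG^*_{g+\tau k}\rangle\,d\tau$$

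is concave. Therefore $Q_{g+k}(h)\le Q_g(h)$ when $g,g+k\in E_0$. If $g_0\le tg_1$, then $t'g_1-g_0\in\mathcal F$ for every $t'>t$, and (4) follows on $E_0$. By (4), the Hessian extends continuously from $E_0$ to $E\cap\mathcal F$. Since the gradient is locally Lipschitz, $G$ is $C^2$ there, and (4) holds everywhere. In particular no $Q_g$ is zero, and the choice $g_0=g_1$, $t>1$ gives $\gamma\le1$.

Now let $\gamma<1$. For $h\ge0$ and $k\in\mathcal F$, the concave function $t\mapsto\langle hG^*_{g+tk}\rangle$ has derivative $t^{\gamma-1}Q_{k+g/t}(h,k)$, which tends to zero as $t\to\infty$. Its derivative at zero is therefore non-negative. By linearity, $Q_g(h,k)\ge0$ for all non-negative $h,k\in\mathcal V$. Hence $G_g^*$ is non-decreasing in $g$.

By (8), the function $b_a=G^*_{ag}-a^\gamma G_g^*$ does not depend on $g$, and $b_{aa'}=a^\gamma b_{a'}+b_a$. For $\gamma\ne0$, symmetry in $a,a'$ gives $b_a=(1-a^\gamma)b$ for a fixed function $b$. For $\gamma=0$, monotonicity gives $b_a=b\log a$. Put

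$$U_g=\frac d{da}G^*_{ag}\Big|_{a=1}=\begin{cases}\gamma(G_g^*-b),&\gamma\ne0,\\ b,&\gamma=0.\end{cases}$$

Then $U_g\ge0$, $Q_g(g,h)=\langle U_gh\rangle$ and $U_{ag\circ A}=a^\gamma\lambda(A)U_g\circ A$.

For non-negative $h,k$, we have $0\le Q_g(h,k)\le CQ_g(g)$. Since $Q_g\ne0$, it follows that $Q_g(g)>0$. Convexity in the model gives

$$0\le\partial_t^2D(sg,tg)=\{\gamma t^{\gamma-1}+(1-\gamma)st^{\gamma-2}\}Q_g(g).$$

Letting $s\to0$, we obtain $\gamma\ge0$.

Finally, a bilinear form on $C_c^\infty$ that is non-negative on pairs of non-negative functions extends to $C_c$ and is represented by a unique positive Radon measure on the product [14, Section 2.1]. This proves (5) on $C_c^\infty$. For non-negative $h,k\in\mathcal V$ and smooth cutoffs $\chi_R\uparrow1$,

$$0\le Q_g((1-\chi_R)h,k)\le C\langle U_g(1-\chi_R)h\rangle\to0.$$

So (5) extends to $\mathcal V$. □

*Proof of Lemma 2.* This case uses the familiar Fourier argument for invariant kernel distances; compare [15]. By (4), $Q_g=Q$ is constant and $D(f,g)=Q(f-g)/2$. We have $Q(h,k)=\langle h\,Lk\rangle$, where $Lk=G^*_{g+k}-G^*_g$ for any $g$ with $g,g+k\in\mathcal F$. Thus $Q$ is separately continuous, positive semidefinite and translation invariant on $C_c^\infty$.

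By the Bochner-Schwartz theorem [16, Chapter II], such a form is $Q(h)=\int|\hat h|^2d\mu$ for a unique symmetric positive tempered measure $\mu$. By (2), $\mu$ is invariant under $SL_d(\mathbb R)$. This group is transitive on $\mathbb R^d\setminus\{0\}$, so $\mu$ is a combination of Lebesgue measure and a point mass at zero. Hence

$$Q(h,k)=c_1\langle hk\rangle+c_2\langle h\rangle\langle k\rangle$$

on $C_c^\infty$, with $c_1,c_2\ge0$. This determines $Lk$ for $k\in C_c^\infty$, and then for all $k\in\mathcal V$ by symmetry of $Q$. The two terms scale differently under dilations, so $c_1c_2=0$. □

*Proof of Lemma 3.* The value $U_g(x)$ is non-decreasing and homogeneous in $g$, and $U_g(x)=U_{g(x+\cdot)}(0)$. Any two members of $\mathcal F$ bound each other up to constants. So if $U_g(x)$ vanished once, it would vanish identically, contrary to $Q_g(g)>0$.

For $\gamma>0$, put $P_g=U_g^{1/\gamma}$. For $\gamma=0$, the function $U_g=b$ is a positive constant and $\lambda\equiv1$. In this case, rescale $G$ so that $b=1$ and put $P_g(x)=\exp G^*_{g(x+\cdot)}(0)$.

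In both cases, $P_g(x)$ is positive, non-decreasing, quasi-concave and homogeneous of degree one in $g$. Hence it is concave. It is continuous in $x$, because $g(t+\cdot)/g\to1$ uniformly as $t\to0$. By (1), $|\log P_g(x)|\le C+n\log(1+|x|)$.

By (8), $P_{g\circ A}$ equals $P_g\circ A$ times a factor that does not depend on $g$ or $x$. This factor is multiplicative in $A$, so it depends only on $|\det A|$. Since $P_{\omega(\cdot/r)}(0)$ is non-decreasing in $r$, the factor is $|\det A|^{-\rho}$ with $\rho\ge0$. Then $\lambda(A)=|\det A|^{-\rho\gamma}$, and (7) follows.

The function $G_g^*$ differs from $P_g^\gamma/\gamma$, or from $\log P_g$, by a function independent of $g$. We remove it by subtracting a linear functional from $G$. Integration along rays then gives (6) up to a constant on each ray. These constants agree, because $G(ag_1)-G(ag_0)$ lies between $a\langle(g_1-g_0)G^*_{ag_0}\rangle$ and $a\langle(g_1-g_0)G^*_{ag_1}\rangle$, and both tend to zero as $a\to0$. □

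### B. Proof of Lemma 4

For $g\in\mathcal F$ and $\varepsilon\in(0,1)$, continuity at zero and the bound $\omega(x/r)\le r^n|x|^{-n}$ give

$$g\ge(1-\varepsilon)g(0)\,\omega(\cdot/r)\qquad\text{for all small }r.\tag{9}$$

*Proof for $\rho=0$.* Put $c=P_\omega(0)$. By (7) and (9), $P_g(0)\ge cg(0)$ for all $g$. Choose $M$ with $M\omega-g\in\mathcal F$. Superadditivity gives

$$cM\ge P_g(0)+P_{M\omega-g}(0)\ge P_g(0)+c(M-g(0)).$$

Thus $P_g(0)=cg(0)$, and $P_g=cg$ by translation. □

*Proof for $\rho\ge1$.* Let $f,g\in\mathcal P$ and $g_\varepsilon=\varepsilon^{-d}g(\cdot/\varepsilon)$. By (6) and (7), $G$ is translation invariant, and

$$G(g_\varepsilon)=\begin{cases}\varepsilon^{d(\rho-1)\gamma}G(g),&\gamma>0,\\ G(g)+d(\rho-1)\log\varepsilon,&\gamma=0.\end{cases}$$

Integrating $D(g_\varepsilon(\cdot-t),f)\ge0$ against $f(t)\,dt$ gives

$$G(g_\varepsilon)\ge G(f)+\langle G_f^*(f*g_\varepsilon-f)\rangle.$$

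We have $f*g_\varepsilon\to f$ pointwise. Splitting the convolution at $|t|=|x|/2$ shows that $f*g_\varepsilon\le C\omega$ for $\varepsilon\le1$. Hence $G(f)\le\liminf_{\varepsilon\to0}G(g_\varepsilon)$.

For $\rho>1$ this is impossible, since $G(f)$ is finite and is positive when $\gamma>0$. For $\rho=1$, it shows that $G$ is constant on $\mathcal P$. By (6), $D$ is then a multiple of $D^{(\gamma)}_{\rm mass}$. □

### C. Proof of Lemma 5

Let $\gamma=0$. We first record an inequality that is also used in Appendix D. For $g\in\mathcal F$ and non-negative $h,k\in\mathcal V$ with $h\le tg$,

$$(1+t)^{-1}Q_g(h)\le Q_{g+k}(h)+\langle h(G^*_{g+k}-G^*_g)\rangle.\tag{10}$$

Indeed, monotonicity gives

$$\langle h(G^*_{g+h}-G^*_g)\rangle\le\langle h(G^*_{g+k+h}-G^*_{g+k})\rangle+\langle h(G^*_{g+k}-G^*_g)\rangle.$$

The left side is $\int_0^1Q_{g+\tau h}(h)\,d\tau$, which is at least $(1+t)^{-1}Q_g(h)$ by (4). Likewise, the first term on the right is at most $Q_{g+k}(h)$.

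*Step 1: the diagonal part of $K_g$.* Since $Q_g(h,g)=\langle h\rangle$, the first marginal of $g(y)K_g(dx,dy)$ is Lebesgue measure. Hence the restriction of $K_g$ to the diagonal has a density $a_g\le1/g$. Also, $Q_g(h)\le\langle h^2/g\rangle$ by the Cauchy-Schwarz inequality.

Write $h_r=h_{r,r}$. For $\chi\in C_c$, as $r\to0$,

$$\int\chi(t)\,Q_{g(t+\cdot)}(h_r)\,dt=\iint(\chi*h_r^2)\Big(\frac{x+y}2\Big)e^{-|x-y|^2/8r^2}\,dK_g\ \longrightarrow\ \langle\chi a_g\rangle.$$

Here the integrand is dominated by $Cg(x)g(y)$. By (4), the functions $t\mapsto Q_{g(t+\cdot)}(h_r)$, $r\le1$, are locally bounded and equicontinuous. They therefore converge pointwise. So the limit

$$\alpha(g)=\lim_{r\to0}Q_g(h_r)$$

exists, and $a_g(t)=\alpha(g(t+\cdot))$ almost everywhere. By (4) and (7), $\alpha$ is non-increasing, homogeneous of degree $-1$, and unchanged by $g\mapsto g(\cdot/r)$.

*Step 2: $\alpha(g)=c_1/g(0)$, where $c_1=\alpha(\omega)$.* We may assume $g(0)=1$. Then (9) gives $\alpha(g)\le c_1$.

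For the reverse inequality, put $g_0=(1+\varepsilon)\omega$. There is a non-negative $k\in C_c^\infty(\mathbb R^d\setminus\{0\})$ such that

$$g(\cdot/r)\le g_0+k(\cdot/r)\qquad\text{for all small }r.$$

Indeed, $g(x/r)\le1+\varepsilon/2$ when $|x|/r$ is small, and $g(x/r)\le C(r/|x|)^n\le\omega(x)$ when $|x|/r$ is large and $r$ is small. We take $k\ge\sup g$ on the remaining annulus.

Choose $M$ small radii $r_j$ such that the functions $k_j=k(\cdot/r_j)$ have disjoint supports in the unit ball. Their average is at most $(C/M)g_0$. By concavity and monotonicity, some $j$ satisfies

$$G^*_{g_0+k_j}(0)-G^*_{g_0}(0)\le\log(1+C/M).$$

Apply (10) to $g_0$, $k_j$ and $h=th_r/h_r(0)$, which satisfies $h\le t\omega$ for small $r$. Divide by $\langle h^2\rangle=2^{-d/2}t\langle h\rangle$ and let $r\to0$. We obtain

$$\frac{c_1}{(1+t)(1+\varepsilon)}\le\alpha(g_0+k_j)+\frac C{Mt}\le\alpha(g)+\frac C{Mt}.$$

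Now let $M\to\infty$, then $t\to0$, then $\varepsilon\to0$.

*Step 3: concavity after subtraction.* Put

$$G^\circ(g)=G(g)-c_1\langle g\log g-g\rangle,\qquad H_g=G_g^*-c_1\log g.$$

By Step 2, $a_g=c_1/g$. Thus the Hessian $Q_g^\circ$ of $G^\circ$ is represented by the off-diagonal part $K_g^\circ\ge0$ of $K_g$. In particular, $H_g$ is non-decreasing in $g$.

Let $g,g+h\in\mathcal F$, and let $k\ge0$ be smooth with compact support in $\{h<0\}$. We claim that

$$\langle k(H_{g+h}-H_g)\rangle\le Q_g^\circ(k,h).\tag{11}$$

Given $r>0$, use a partition of unity to write $k=\sum k_j$ with $k_j\ge0$ of small support. Choose smooth $0\le\chi_j\le1$ that equal one on the support of $k_j$ and have supports of diameter at most $r$ inside $\{h<0\}$.

The function $\tilde h_j=(1-\chi_j)h$ is at least $h$ and vanishes on the support of $k_j$. Monotonicity of $H$ and concavity of $G^*$ give

$$\langle k_j(H_{g+h}-H_g)\rangle\le\langle k_j(G^*_{g+\tilde h_j}-G_g^*)\rangle\le Q_g(k_j,\tilde h_j)=Q^\circ_g(k_j,\tilde h_j).$$

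Summation yields (11) up to an error of at most $\sup|h|\iint_{|x-y|\le r}k(x)\,dK_g^\circ$. This error tends to zero with $r$, because $K_g^\circ$ gives no mass to the diagonal.

By (11), the $C^1$ function $\psi(t)=\langle kH_{g+th}\rangle$ satisfies $\psi(t)\le\psi(s)+\psi'(s)(t-s)$ for $s<t$. Hence the slope $(\psi(t)-\psi(s))/(t-s)$ is non-increasing in $s<t$, so $\psi$ is concave. It follows that $t\mapsto H_{g+th}(x)$ is concave wherever $h(x)<0$. Replacing $h$ by $-h$ handles $h(x)>0$. Where $h(x)=0$, concavity follows directly from that of $G^*$. So $H_g(x)$ is concave in $g$ for every $x$.

*Step 4: conclusion.* As in Lemma 1, this concavity implies $Q^\circ_{2g}(h)\le Q^\circ_g(h)$. Since $Q^\circ_{2g}=Q^\circ_g/2$, we get $Q_g^\circ(h)\ge0$, so $G^\circ$ is convex. Its divergence is

$$D^\circ(f,g)=G^\circ(f)-\langle fH_g\rangle+(1-c_1)\langle g\rangle,$$

which is convex in $g$. Both $D$ and $D^{(0)}_{\rm power}$ satisfy (2) with $\kappa=a/|\det A|$, and so does $D^\circ$. Finally, $Q_\omega^\circ(h_r)\to\alpha(\omega)-c_1=0$. □

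### D. Proof of Lemma 6

Suppose that $0<\rho<1$.

*Step 1: anisotropic scaling.* For $A=\mathrm{diag}(1/w,\dots,1/w,1/b)$, Equation (7) gives

$$Q_{\omega\circ A}(h_{u,v})=(w^{d-1}b)^{\rho\gamma}\,q(u/w,v/b).\tag{12}$$

If $w,b\le1$, then $\omega\circ A\le\omega$, so by (4) the left side is at least $q(u,v)$. Thus $q$ is non-decreasing in each argument, and

$$q(u,v)\le u^{(d-1)\rho\gamma}\,q(1,v),\qquad u\le1.\tag{13}$$

*Step 2: rotations.* We show that, for $0<v\le u\le\theta\le1$,

$$q(\theta,v)\le(1+C\theta)\,q(u,v)+C\,\frac vu\,q(\theta,u).\tag{14}$$

If $2v>\theta$, this follows from monotonicity. So assume $2v\le\theta$.

Let $\nu$ be the image of $h_{\theta,\theta}^2((x+y)/2)\,K_\omega(dx,dy)$ under $z=(x-y)/\sqrt8$. It is a positive, rotation-invariant measure. For $u_1,v_1\le\theta$, put

$$I(u_1,v_1)=\int e^{-|z'|^2/u_1^2-z_d^2/v_1^2}\,d\nu(z).$$

Let $T$ be a centered normal vector with covariance $\mathrm{diag}(\theta^2-u_1^2,\dots,\theta^2-u_1^2,\theta^2-v_1^2)$. A direct calculation gives

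$$\mathbb E\,h_{u_1,v_1}(x-T)\,h_{u_1,v_1}(y-T)=h_{\theta,\theta}^2\Big(\frac{x+y}2\Big)e^{-|z'|^2/u_1^2-z_d^2/v_1^2}.$$

Hence $I(u_1,v_1)=\mathbb E\,Q_{\omega(T+\cdot)}(h_{u_1,v_1})$. By (1) and (4), each of $I(u_1,v_1)$ and $q(u_1,v_1)$ is at most $1+C\theta$ times the other. It therefore suffices to prove

$$I(\theta,v)-I(u,v)\le C\,\frac vu\,I(\theta,u).$$

Let $m(a)$ be the mean of $\exp(-a^2\sigma_d^2)$ over unit vectors $\sigma$. Because $d\ge2$, $m(a)$ lies between two positive multiples of $\min(1,1/a)$. On the sphere $|z|=r$, the integrand of $I(\theta,v)-I(u,v)$ has mean at most

$$e^{-r^2/\theta^2}\min\Big(1,\frac{r^2}{u^2}\Big)\,m\big(r\sqrt{v^{-2}-\theta^{-2}}\big)\le C\,\frac vu\,e^{-r^2/\theta^2}\min\Big(1,\frac ur\Big).$$

The integrand of $I(\theta,u)$ has mean at least $e^{-r^2/\theta^2}m(r/u)$ on the same sphere. Since $\nu$ is rotation invariant, (14) follows.

*Step 3: decay when $\gamma>0$.* Consider the statement

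$$q(1,v)\le Cv^s\qquad\text{for }0<v\le1.\tag{$H_s$}$$

By monotonicity, $(H_0)$ holds, and it suffices to verify $(H_s)$ for small $v$. Assume $(H_s)$ with $s<1$. Using (14) with $\theta=1$ and $u=\sqrt v$, and then (13), we get

$$q(1,v)\le Cv^{(d-1)\rho\gamma/2}\,q(1,v)+Cv^{(1+s)/2}.$$

For small $v$, the first term is absorbed into the left side. So $(H_{(1+s)/2})$ holds. By iteration, $(H_s)$ holds for every $s<1$.

*Step 4: decay when $\gamma=0$.* Here (13) gives no gain. We use instead a thin background that is longer than $\omega$. For $w\le1$, put

$$N(x)=\omega(x'/w,\ x_d/2),\qquad k=(1-\omega)N.$$

Then $k\ge0$ and $N\le\omega+k$. We first show that adding $k$ changes the loss near the origin only slightly:

$$G^*_{\omega+k}(x)-G^*_\omega(x)\le Cw\,(1+|x|/w)^{n+1}.\tag{15}$$

Let $y=r\sigma$ with $|\sigma|=1$, and put $\bar r=r/\sqrt{1+r^2}$. Then

$$N(y)\le2^n\omega(y)\,(1+\bar r^2\sigma_1^2/w^2)^{-n/2},\qquad1-\omega(y)\le C\bar r.$$

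Since $d\ge2$, the mean over $\sigma$ of $(1+\bar r^2\sigma_1^2/w^2)^{-n/2}$ is at most $Cw/\bar r$. So the rotational average of $k$ is at most $Cw\,\omega$. The rotated copies of $k$ depend continuously on the rotation in the norm $\sup|h/\omega|$. Hence some finite convex combination of them is also at most $Cw\,\omega$.

Put $M=(1+|x|/w)^n$. By (1) and the Lipschitz continuity of $\omega$,

$$(\omega+k)(x+\cdot)\le(1+CM|x|)\,\omega+Mk.$$

The functional $g\mapsto P_g(0)$ is non-decreasing, concave and rotation invariant. Averaging the right side over rotations therefore gives

$$P_{\omega+k}(x)\le\{1+CM(|x|+w)\}\,P_\omega(0).$$

Together with $P_\omega(0)\le(1+|x|)^nP_\omega(x)$, this proves (15).

Now assume $(H_s)$ with $0\le s<1$, and put $\eta=(1-s)/4$. For small $v$, choose

$$u=v^{1-\eta},\qquad w=v^{1-2\eta},\qquad\theta=u/w=v^\eta,\qquad p(v)=q(v^{1-\eta},v).$$

The function $h=\theta h_{u,v}/h_{u,v}(0)$ satisfies $h\le\theta\omega$. Since $v\le u\le w$, (15) gives

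$$\langle h(G^*_{\omega+k}-G^*_\omega)\rangle\le Cw\langle h\rangle\le C\,\frac w\theta\,\langle h^2\rangle.$$

By (4) and (12), $Q_{\omega+k}(h_{u,v})\le Q_N(h_{u,v})=q(\theta,v/2)$. Since $w/\theta=v^{s+\eta}$, inequality (10) yields

$$p(v)\le(1+\theta)\,q(\theta,v/2)+Cv^{s+\eta}.$$

Next apply (14) with thickness $v/2$ and intermediate width $(v/2)^{1-\eta}$. Using $(H_s)$ and monotonicity, we obtain

$$q(\theta,v/2)\le(1+C\theta)\,p(v/2)+Cv^{\eta+s(1-\eta)}.$$

Also $\theta\,p(v/2)\le Cv^{s+\eta}$ by $(H_s)$. Combining these estimates gives

$$p(v)\le p(v/2)+Cv^{s'},\qquad s'=s+(1-s)^2/4.$$

By hypothesis, $p(v)\le q(v^{1-\eta},v^{1-\eta})\to0$. Summing over $v,v/2,v/4,\dots$ therefore gives $p(v)\le Cv^{s'}$. Finally, (14) with outer width $1$ gives

$$q(1,v)\le Cp(v)+Cv^\eta q(1,v^{1-\eta})\le Cv^{s'}.$$

Thus $(H_s)$ implies $(H_{s'})$. Starting from zero, the exponents increase to one. So $(H_s)$ again holds for every $s<1$.

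*Step 5: contradiction.* For $v\le1$, let $\omega_v(x)=\omega(x',x_d/v)$. Superadditivity gives $P_{\omega+t\omega_v}\ge P_\omega+tP_{\omega_v}$. By (6) and Fatou's lemma,

$$Q_\omega(\omega_v)\ge\langle\omega_v\,P_\omega^{\gamma-1}P_{\omega_v}\rangle.$$

By (7), $P_{\omega_v}(x)=v^\rho P_\omega(x',x_d/v)$. Restricting the integral to $|x'|\le1$, $|x_d|\le v$, we obtain

$$Q_\omega(\omega_v)\ge c\,v^{1+\rho}.\tag{16}$$

On the other hand, $\omega\le C\sum_{j\in\mathbb Z^d}\omega(j)\,h_{1,1}(\cdot-j)$, and hence

$$\omega_v\le C\sqrt v\sum_{j\in\mathbb Z^d}\omega(j)\,h_{1,v}\big(\cdot-(j',vj_d)\big).$$

Use the positivity of $K_\omega$, the triangle inequality for $Q_\omega^{1/2}$ on finite sums, and monotone convergence. Together with (1) and (4), they give

$$Q_\omega(\omega_v)^{1/2}\le C\sqrt{v\,q(1,v)}\,\sum_{j\in\mathbb Z^d}\omega(j)(1+|j|)^{n/2}.$$

The series converges because $n>2d$. Hence $Q_\omega(\omega_v)\le Cv^{1+s}$ for every $s<1$. Taking $s\in(\rho,1)$ and $v\to0$ contradicts (16). □

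### E. Proofs of Corollaries 2 and 3

We use two elementary facts. A positive concave function on $\mathcal F$ is non-decreasing, since it is bounded below along each ray $g+tk$ with $k\ge0$. Also, if a convex functional has a selection of subgradients that is continuous along lines, then that selection is its derivative.

*Proof of Corollary 2.* Rescale $\ell$ so that $\eta=1$. Write $\bar g=g/\langle g\rangle$ and put

$$R_g=\langle g\rangle e^{-\ell_{\bar g}},\qquad G(g)=\langle g\log R_g-g\rangle.$$

As the perspective of a concave function, $R_g(x)$ is concave in $g$. It is positive and homogeneous of degree one. Hence it is non-decreasing, and

$$|\log R_f-\log R_g|\le\sup|\log(f/g)|.\tag{17}$$

By propriety,

$$D(f,g):=G(f)-G(g)-\langle(f-g)\log R_g\rangle=\langle f\rangle D_\ell(\bar f,\bar g)+J_0(\langle f\rangle,\langle g\rangle)\ge0.$$

Thus $G$ is convex with subgradient $\log R_g$, which is its derivative by (17). Since $D(f,g)=G(f)+\langle g\rangle-\langle f\log R_g\rangle$, the divergence $D$ is convex in the model.

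By (17), $D_\ell(p,q)\le\sup|\log(p/q)|$, and this bound is unchanged by affine maps. If $D_\ell\not\equiv0$, its scale factor is therefore a bounded positive homomorphism, and so it equals one. In every case, $D$ satisfies (2) with $\kappa=a/|\det A|$.

Theorem 1 now applies with $\gamma=0$ and gives $D_\ell=c_1D^{(0)}_{\rm power}$ on $\mathcal P$. So $\langle p(\ell_q+c_1\log q)\rangle$ does not depend on $q$, for every $p\in\mathcal P$. Hence neither does $\ell_q+c_1\log q$. □

*Proof of Corollary 3.* Put $G(f)=\langle fU_f\rangle$. The assumed inequality and the weighted arithmetic-geometric mean inequality give

$$D(f,g):=G(f)+\gamma G(g)-(1+\gamma)\langle fU_g\rangle\ge0,$$

with equality at $f=g$. Thus $G$ is convex with subgradient $(1+\gamma)U_g$. By monotonicity and homogeneity, this subgradient is continuous along lines, so $D$ is the Bregman divergence of $G$. It is scale-invariant and convex in the model, and it is non-zero because $\gamma>0$.

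By Theorem 1, $U_g$ equals $cg^\gamma$ or $c\langle g\rangle^\gamma$, up to a function independent of $g$. Homogeneity forces that function to vanish. □
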